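# Worst-Case Regularization Rates of the Geometric Gaussian Kaczmarz Method: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric Gaussian Kaczmarz (GGK) method combines all equations whose squared distance from the iterate is at least $\eta$ times the largest one. This paper analyzes it without any assumption on conditioning. Suppose that noise moves each hyperplane by at most $\delta$, and that the solution is a combination of the normalized rows with coefficients bounded in $\ell_1$. With a discrepancy stopping rule, the error is $O(\delta^\gamma)$ uniformly over all systems, and the best such $\gamma$ equals $\eta^{1/4}/\ln(e/\eta)$ up to absolute constant factors. It never exceeds $0.268$, so GGK is not order optimal for any $\eta\in(0,1]$. These worst-case lower bounds hold for every stopping rule, even when the solution is the leading singular vector. If arbitrary nonnegative weights are allowed inside the block, the worst-case exponent is determined exactly, and it is asymptotic to $\eta^{1/2}/2$ as $\eta\to0$. This also gives the exact worst-case order of the weak greedy algorithm for every constant weakness parameter.

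**Keywords:** Gaussian Kaczmarz, Ill-Posed Problems, Convergence Rate, Discrepancy Principle, Weak Greedy Algorithm

## 1. Introduction

Consider a consistent linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$

with nonzero rows $A^{(i)}$ and least-norm solution $x^*$. Only a vector $b^\delta$ is available, with

$$|b_i^\delta-b_i|\le\delta\|A^{(i)}\|\quad\text{for all }i.\tag{2}$$

Norms without a subscript are Euclidean.

The Kaczmarz method [2] projects onto one equation at a time. The equation may also be chosen at random [3], or from those far from the iterate [4] [5]. Gower and Richtárik [6] project onto a combination of equations,

$$x_{k+1}=x_k+\frac{\zeta_k^{\mathrm T}r_k}{\|A^{\mathrm T}\zeta_k\|^2}A^{\mathrm T}\zeta_k,\tag{3}$$

where $r_k$ is the residual and $\zeta_k$ is Gaussian. In the GGK method of Wen, Yin, Liao and Huang [1], $\zeta_k$ is the residual restricted to the equations whose squared distance is at least $\eta$ times the maximum. Similar methods appear in [7] [8].

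The bounds in [1] [7] [8] degenerate with the smallest singular value, and [1] leaves ill-posed problems for future work. Condition-free residual bounds are known for randomized Kaczmarz [9], and regularization results for cyclic and stochastic Landweber–Kaczmarz iterations [10] [11]. These do not cover greedy blocks.

A condition-free error bound needs a source condition. Put $a_i=(A^{(i)})^{\mathrm T}/\|A^{(i)}\|$ and

$$\|x\|_{\mathcal A}=\inf\Big\{\sum_i|y_i|:\ x=\sum_iy_ia_i\Big\}.$$

We use the condition $\|x^*\|_{\mathcal A}\le\rho$, which is invariant under row scaling. The classical condition $x^*=A^{\mathrm T}v$ implies it with $\rho=\|A\|_F\|v\|$.

The exponent $1/2$ is attainable under this condition. The least-norm point $\hat x$ within distance $\delta$ of all noisy hyperplanes has $\|\hat x\|\le\|x^*\|$, so $\|\hat x-x^*\|^2\le2\langle x^*,x^*-\hat x\rangle\le4\rho\delta$.

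The closest earlier work concerns exact data and single rows. Projecting onto an arbitrary row of the GGK block is the weak greedy algorithm with weakness parameter $\theta=\sqrt\eta$. Temlyakov [13], extending [12], proved the rate $k^{-\theta/(4+2\theta)}$, and lower estimates are given in [17]. For $\theta=1$ the exponent was improved by Konyagin and Temlyakov [14] and then by Sil'nichenko [15], to $0.182\ldots$. Klusowski and Siegel [16] showed that this value is optimal.

In this paper we study the supremum $\gamma_{\rm GGK}(\eta)$ of the exponents $\gamma$ for which stopped GGK has error at most $C\rho^{1-\gamma}\delta^\gamma$ whenever $\|x^*\|_{\mathcal A}\le\rho$ and $0<\delta\le\rho$. Here $C$ may depend only on $\eta$ and $\gamma$. We prove that, with absolute constants $c_1,c_2>0$,

$$c_1\frac{\eta^{1/4}}{\ln(e/\eta)}\le\gamma_{\rm GGK}(\eta)\le\min\Big\{c_2\frac{\eta^{1/4}}{\ln(e/\eta)},\ 0.268\Big\}\qquad(0<\eta\le1).\tag{4}$$

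For arbitrary weights in the block we find the exact exponent, which has order $\eta^{1/2}$. For small $\eta$, using the whole block with residual weights is therefore provably better than making an arbitrary choice from it. The reason is that all GGK directions are subgradients of one fixed convex function. The examples that give the upper bound in (4) depend on $\delta$ and have widely varying row norms.

Section 2 gives the algorithm and its error bounds. Section 3 constructs the matching examples, and Section 4 concludes.

## 2. A Geometric Gaussian Kaczmarz Algorithm for Noisy Data

Throughout, $\theta=\eta^{1/2}$, $F=\eta^{-1/4}$ and $\mu_i=\|A^{(i)}\|^2$. The letters $c,C$ denote positive constants that depend only on $\eta$ and may change from line to line.

**Algorithm 1.** Given $A,b^\delta$, $\delta\ge0$ and $\eta\in(0,1]$, set $x_0=0$. For $k=0,1,\dots$:

1. Compute $r_k=b^\delta-Ax_k$, the signed distances $d_i^k=(r_k)_i/\|A^{(i)}\|$, and $M_k=\max_i|d_i^k|$.
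2. Stop if $\theta M_k\le4\delta$.
3. Set $\tau_k=\{i:|d_i^k|\ge\theta M_k\}$.
4. Take weights $w_i^k\ge0$, supported in $\tau_k$ and not all zero. Set $(\zeta_k)_i=w_i^k(r_k)_i$.
5. Update by (3).

**GGK** is the case $w_i^k=1$ for all $i\in\tau_k$. The steps of the methods in [4] [7] are other instances, with $\eta=1/2$.

Let $k_*$ be the stopping index, and write

$$e_k=x^*-x_k,\qquad E_k=\|e_k\|^2,\qquad\Delta_k=e_k-e_{k+1},\qquad D_k=\|\Delta_k\|^2.$$

By (2), $|\langle a_i,e_k\rangle-d_i^k|\le\delta$. Hence

$$|\langle v,e_k\rangle|\le\|v\|_{\mathcal A}(M_k+\delta).\tag{5}$$

**Lemma 1.** For $k<k_*$ the step is well defined, and $\Delta_k=\sum_iy_i^ka_i$, where $y^k$ is a positive multiple of $(w_i^k\mu_id_i^k)_i$. With $\ell_k=\|y^k\|_1$,

$$D_k=\langle y^k,d^k\rangle\ge\theta M_k\ell_k,\qquad D_k\ge\theta^2M_k^2,\tag{6}$$

$$|\langle\Delta_k,e_l\rangle-\langle y^k,d^l\rangle|\le\delta\ell_k\le D_k/4\qquad(l\le k_*),\tag{7}$$

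$$|\langle\Delta_k,e_{k+1}\rangle|\le\delta\ell_k,\qquad|E_k-E_{k+1}-D_k|\le2\delta\ell_k\le D_k/2.\tag{8}$$

**Proof.** We have $A^{\mathrm T}\zeta_k=\sum_iw_i^k\mu_id_i^ka_i$. Its inner product with $e_k$ is positive, because $|d_i^k|>\delta$ on $\tau_k$. So the step is defined.

The identity in (6) follows from (3). The two inequalities follow from the definition of $\tau_k$ and from $\ell_k\ge\sqrt{D_k}$. Next, (7) follows from (2), (6) and $\theta M_k>4\delta$. Finally, take $l=k$ in (7) and use $E_k-E_{k+1}=D_k+2\langle\Delta_k,e_{k+1}\rangle$. □

Thus the error decreases, and $k_*<\infty$ when $\delta>0$.

**Lemma 2.** Suppose that $\|x^*\|\le\rho$, $0<\gamma<1$, and $\|e_k\|\le C\rho^{1-\gamma}(M_k+\delta)^\gamma$ for all $k\le k_*$. Then $\|e_k\|\le C'\rho(k+1)^{-\gamma/(2-2\gamma)}$ for all $k\le k_*$, where $C'$ depends on $C,\gamma,\eta$.

**Proof.** Scale so that $\rho=1$. By (6) and (8), $E_k-E_{k+1}\ge c'E_k^{1/\gamma}$. Since $t\mapsto t^{1-1/\gamma}$ is convex, $E_k^{1-1/\gamma}$ increases by at least $c'(1/\gamma-1)$ at each step. □

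### 2.1. Convergence with the GGK Weights

**Lemma 3.** For GGK and all $j,k<k_*$,

$$|\langle y^j,d^k\rangle|\,|\langle y^k,d^j\rangle|\le F^2D_jD_k.$$

**Proof.** Put $u^k=d^k/(\theta M_k)$ and

$$\Psi(u)=\tfrac12\sum_i\mu_i\max\{u_i^2-1,0\}.$$

The function $\Psi$ is convex and even, and $y^k$ is a positive multiple of a subgradient of $\Psi$ at $u^k$.

By symmetry assume $\Psi(u^k)\le\Psi(u^j)$. Then $\langle y^j,\pm u^k-u^j\rangle\le0$, that is,

$$|\langle y^j,u^k\rangle|\le\langle y^j,u^j\rangle.$$

Also $|\langle y^k,u^j\rangle|\le\ell_k/\theta\le\langle y^k,u^k\rangle/\theta$. Multiply the two inequalities. The factors $M_j,M_k$ cancel, and $1/\theta=F^2$. □

The next lemma turns this bound on pairs into a bound on whole stretches of the iteration. It replaces the argument of Jones [18], which would give a factor of order $F^2$.

**Lemma 4.** For GGK and $j\le k\le k_*$,

$$\|x_k-x_j\|^2\le7F\sum_{l=j}^{k-1}D_l\le14F(E_j-E_k).$$

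**Proof.** Write $S(j,k)$ for the sum and put $F'=F+1/4$. We use induction on $k-j$. The case $k=j$ is trivial.

Start from $(p,q)=(j,k)$ and repeat the following move while $p<q$. If

$$|\langle\Delta_{q-1},e_p\rangle|\le F'D_{q-1},\tag{9}$$

decrease $q$ by one. Otherwise increase $p$ by one.

When (9) fails, Lemma 3 and (7) give $|\langle\Delta_p,e_{q-1}\rangle|\le F'D_p$. When $p=q-1$, (9) holds by (7). So the process ends with a decrease of $q$, at some pair $(r,r)$.

We follow the value of $\langle e_p,e_q\rangle$. A decrease of $q$ changes it by at most $F'D_{q-1}$. A maximal run of increases from $p$ to $p'$ changes it by at most

$$|\langle e_p-e_{p'},e_{q-1}\rangle|+|\langle e_p-e_{p'},\Delta_{q-1}\rangle|\le F'S(p,p')+\sqrt{7F\,S(p,p')D_{q-1}}.$$

Here the induction hypothesis applies because $p'<k$. The square root is at most $\frac12\sqrt{7F}\,(S(p,p')+D_{q-1})$.

Each run is followed by the move that crosses the index $q-1$, and each index in $[j,k)$ is crossed exactly once. Therefore

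$$\langle e_j,e_k\rangle\ge E_r-\big(F'+\tfrac12\sqrt{7F}\big)S(j,k).$$

Also $E_j+E_k-2E_r\le E_j-E_k\le\frac32S(j,k)$. Hence

$$\|e_j-e_k\|^2\le\big(2+2F+\sqrt{7F}\big)S(j,k)\le7F\,S(j,k).$$

The second inequality of the lemma follows from (8). □

**Theorem 1.** Let

$$\gamma_0=\frac{\eta^{1/4}}{17\ln(121/\eta)}.$$

Suppose that $\|x^*-\tilde x\|\le\varepsilon$ for some $\tilde x$ with $\|\tilde x\|_{\mathcal A}\le\rho$. Then every GGK iterate with $K\le k_*$ satisfies

$$\|x_K-x^*\|\le\max\Big\{4\varepsilon,\ \|x^*\|^{1-2\gamma_0}\big(4\rho(M_K+\delta)\big)^{\gamma_0}\Big\}.\tag{10}$$

In particular, if $\|x^*\|_{\mathcal A}\le\rho$, then $\|x_k-x^*\|\le C\rho(k+1)^{-\gamma_0/2}$ for $k\le k_*$. If also $\delta>0$, then

$$\|x_{k_*}-x^*\|\le C\rho^{1-\gamma_0}\delta^{\gamma_0}.$$

**Proof.** Assume $\|e_K\|>4\varepsilon$. Put $q=1-1/(16F)$ and $t_j=\rho+\sum_{l<j}\ell_l$. Divide $\{0,\dots,K\}$ into consecutive periods. The period starting at $j$ consists of the indices $k\ge j$ with $E_k\ge qE_j$.

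For such $k$, Lemma 4 gives

$$\langle e_j,e_k\rangle\ge E_k-7F(E_j-E_k)\ge E_j/2.$$

On the other hand, $e_j=(x^*-\tilde x)+\tilde x-\sum_{l<j}\Delta_l$. So (5) gives $\langle e_j,e_k\rangle\le\varepsilon\|e_k\|+t_j(M_k+\delta)$, and $\varepsilon\|e_k\|\le E_j/4$. Hence

$$E_j\le4t_j(M_k+\delta).\tag{11}$$

If $k<K$, then $\delta\le M_k/4$, so $M_k\ge E_j/(5t_j)$. By (6) and (8),

$$\ell_k\le\frac{10t_j}{\theta}\cdot\frac{E_k-E_{k+1}}{E_j}.$$

From the start of one period to the start of the next, $t_j$ therefore grows by a factor of at most $11/\theta$, while $E_j$ is multiplied by at most $q$.

Suppose that $i$ periods precede the one containing $K$. Using (11) in the last period, we get

$$E_K\le q^iE_0\qquad\text{and}\qquad E_K\le4\rho(M_K+\delta)(11/\theta)^i.$$

Let $\beta=2\gamma_0=1/(17F\ln(11/\theta))$. Since $\beta\le1/17$, we have $q^{1-\beta}(11/\theta)^\beta\le1$. The geometric mean of the two bounds, with exponents $1-\beta$ and $\beta$, gives (10).

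The remaining claims follow from Lemma 2, $\|x^*\|\le\|x^*\|_{\mathcal A}$ and $M_{k_*}\le4\delta/\theta$. □

We remark that for $\eta<1$ the proof applies unchanged to countably many rows in a Hilbert space with $\sum_i\mu_i<\infty$, with $M_k$ read as a supremum. Vectors of finite norm $\|\cdot\|_{\mathcal A}$ are dense in the closed span of the rows. So (10) shows that $x_{k_*}\to x^*$ as $\delta\to0$, without any source condition. Thus GGK is a regularization method for such equations under the noise model (2).

### 2.2. Convergence with Arbitrary Weights

Define $\sigma\in(0,7/6)$ by

$$\theta=\sigma\min_{R\ge1}\big(R-1+R^{-1-\sigma}\big).\tag{12}$$

The minimum is attained at $R=(1+\sigma)^{1/(2+\sigma)}$, and $R$ denotes this value below. On $(0,7/6]$ the right side has derivative $R-1+R^{-1-\sigma}(1-\sigma\ln R)>0$, and it increases from $0$ to about $1.01$. Hence $\sigma$ exists and is unique. Put

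$$\gamma_w(\eta)=\frac{\sigma}{2(1+\sigma)},\qquad\alpha_w(\eta)=\frac{\sigma}{2(2+\sigma)}.$$

As $\eta\to0$ we have $\sigma\sim\theta$, so $\gamma_w\sim\sqrt\eta/2$.

**Table 1.** Rounded values of the exponents.

| $\eta$ | 1 | 0.5 | 0.3 | 0.1 |
|---|---|---|---|---|
| $\gamma_w$ | 0.268 | 0.217 | 0.183 | 0.122 |
| $\alpha_w$ | 0.183 | 0.138 | 0.112 | 0.069 |

The next proof adapts the method of [14] [15] to blocks and noise.

**Theorem 2.** If $\|x^*\|_{\mathcal A}\le\rho$, then for every choice of weights and every $K\le k_*$,

$$\|x_K-x^*\|\le C\rho^{1-\gamma_w}(M_K+\delta)^{\gamma_w},\qquad\|x_K-x^*\|\le C\rho(K+1)^{-\alpha_w}.$$

For $\delta>0$ the final error is therefore at most $C\rho^{1-\gamma_w}\delta^{\gamma_w}$.

**Proof.** For $k<K$ put $m_k=M_k-2\delta/\theta>0$. This time define

$$t_0=\rho,\qquad t_{k+1}=t_k+\frac{E_k-E_{k+1}}{\theta m_k}.$$

By (6) and (8), $t_{k+1}-t_k\ge\ell_k$, so $\|e_j\|_{\mathcal A}\le t_j$. With $\delta'=3\delta/\theta$ we have $M_k+\delta\le m_k+\delta'$. For $j<k<K$, (5) and (8) give

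$$\begin{aligned}E_{j+1}&=\langle e_j,e_{j+1}-e_k\rangle+\langle e_j,e_k\rangle-\langle\Delta_j,e_{j+1}\rangle\\&\le m_j(t_k-t_{j+1})+m_kt_j+\delta't_k.\end{aligned}\tag{13}$$

Let $m(t)=m_k$ on $[t_k,t_{k+1})$, and let $E(t)$ interpolate the values $E(t_k)=E_k$ linearly. Then $E'=-\theta m$. We claim that, for $\rho\le t<t_K/R$,

$$E(t)\le(R-1)t\,m(t)+t\,m(Rt)+R\delta't.\tag{14}$$

Let $t\in[t_j,t_{j+1})$ and $Rt\in[t_k,t_{k+1})$. If $j=k$, use $E(t)\le E_j\le(m_j+\delta')t_j$. If $j<k$, combine $E(t)\le E_{j+1}+m_j(t_{j+1}-t)$ with (13). This proves (14).

Now set

$$V(t)=\frac{t^\sigma E(t)}{\sigma}-R^{-1-\sigma}\int_t^{Rt}s^\sigma m(s)\,ds.$$

By (12) and (14), almost everywhere,

$$V'(t)=t^{\sigma-1}\big[E(t)-(R-1)t\,m(t)-t\,m(Rt)\big]\le R\delta't^\sigma.$$

The integral in $V$ is at most $(Rt)^\sigma E(t)/\theta$. Hence $V(t)\ge\big(\frac1\sigma-\frac1{R\theta}\big)t^\sigma E(t)$. This coefficient is positive, because

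$$\frac\theta\sigma-\frac1R=R-1-\frac{1-R^{-\sigma}}R\ge(R-1)\Big(1-\frac\sigma R\Big)>0.$$

Here $\sigma<R$ is clear for $\sigma\le1$. Otherwise $R\ge2^{6/19}>7/6$.

Integrating the bound on $V'$ and using $E_0\le\rho^2$, we obtain

$$E_K\le C\big(\rho^{2+\sigma}t^{-\sigma}+(M_K+\delta)t\big)$$

for $\rho\le t\le t_K/R$. This bound also holds for $t<\rho$, since $E_K\le\rho^2$. It holds for $t>t_K/R$ as well, since $E_K\le(M_K+\delta)t_K$. Minimize over $t>0$ and then apply Lemma 2. □

## 3. Worst-Case Examples

We say that a method is *no better than* $(\alpha,\gamma)$ if there are $c,C>0$ with the following property. For every $\delta\in(0,1]$ there are a system (1) with $\|x^*\|=1$ and data satisfying (2) such that:

- **(a)** $A^{\mathrm T}Ax^*=x^*$, all other singular values are at most $1/2$, and $\|x^*\|_{\mathcal A}\le\|A\|_F\le C$.
- **(b)** With data $b^\delta$ and the stopping test replaced by $M_k=0$, every iterate satisfies $\|x_k-x^*\|\ge c\delta^\gamma$.
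- **(c)** With exact data, $\|x_k-x^*\|\ge c(k+1)^{-\alpha}$ for $k\le K_\delta$, where $K_\delta\to\infty$ as $\delta\to0$.

By (b), no stopping rule helps. By (a), no source condition $x^*=(A^{\mathrm T}A)^pv$ helps either. On these same systems, the rank-one truncated singular value decomposition has error $O(\delta)$.

### 3.1. From Trajectories to Matrices

We first prescribe the errors, and then build a matrix that produces them.

A *trajectory with exponents* $(\alpha,\gamma)$ consists of vectors $e_k$ and orthonormal vectors $z_k$ in a real Hilbert space, together with positive levels $\lambda_k\to0$. Writing $\Delta_k=e_k-e_{k+1}$ and $g_k=\lambda_k\Delta_k/\|\Delta_k\|^2$, we require:

- **(T1)** $\langle e_{k+1},\Delta_k\rangle=0$, and $\langle z_j,e_k\rangle=0$ for $j\ne k$.
- **(T2)** $\langle z_k,e_k\rangle\ge c\lambda_k$ and $|\langle e_0,e_k\rangle|\le C\lambda_k$.
- **(T3)** $|\langle g_j,e_k\rangle|<\lambda_k/\theta$ for $j\ne k$.
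- **(T4)** $\|e_k\|\ge c(k+1)^{-\alpha}$ and $\|e_{k+1}\|\ge c\lambda_k^\gamma$.

Note that $\langle g_k,e_k\rangle=\lambda_k$ and that $\|e_k\|$ decreases. The trajectory is *ordered* if there is a strict total order $\succ$ on the indices such that $|\langle g_j,e_k\rangle|<\lambda_k$ whenever $j\succ k$.

**Lemma 5.** If a trajectory with exponents $(\alpha,\gamma)$ exists, then Algorithm 1 with suitable weights is no better than $(\alpha,\gamma)$. If the trajectory is ordered, the same holds for GGK.

**Proof.** Rescale the vectors and the levels so that $\|e_0\|=1$ and $\lambda_k\le\theta\langle z_k,e_k\rangle$. Since $\|\Delta_k\|\ge\langle z_k,e_k\rangle$, we then have $\|g_k\|\le1$. Fix $\epsilon\in(0,1/2]$ with $\epsilon|\langle e_0,e_k\rangle|\le\lambda_k/2$ for all $k$.

Let $K=K_\delta$ be the first index with $\lambda_K\le\delta$. Take a unit vector $u$ orthogonal to all $e_k$ and $z_k$. Work in the span $W$ of $u$ and the $e_k,z_k$ with $k\le K$. Set

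$$x^*=e_0,\qquad x'=x^*+3u.$$

The data will be $b=Ax^*$ and $b^\delta=Ax'$.

*Virtual rows.* Let $\xi_1,\dots,\xi_N$ be orthonormal and orthogonal to $W$. A virtual row $p\in W$ with $\|p\|\le1$ and mass $\mu>0$ stands for the $2N$ rows

$$\sqrt{\mu/(2N)}\,\big(p\pm\sqrt{1-\|p\|^2}\,\xi_l\big)^{\mathrm T}.$$

At a point $x\in W$, all of them have signed distance $\langle p,x'-x\rangle$. They are selected together, and with unit weights they contribute $\mu\langle p,x'-x\rangle p$ to $A^{\mathrm T}\zeta$. So the iterates stay in $W$. The matrix $A^{\mathrm T}A$ is the direct sum of $\sum\mu pp^{\mathrm T}$ on $W$ and a block of norm at most $\sum\mu/N$.

*The matrix.* Let $p_j=g_j$ for $j<K$, and let $p_K=\lambda_Ku/3$. List $p_K$ first, followed by the other $p_j$ in decreasing order under $\succ$. In the unordered case, list the latter in any order.

At the point $\bar x_k=e_0-e_k$, $k\le K$, the row $p_k$ has distance $\lambda_k$. Every other $p_j$ has distance less than $\lambda_k/\theta$. In the ordered case, the rows listed before $p_k$ have distance less than $\lambda_k$. Choose $\lambda_k'\in(\lambda_k/2,\lambda_k)$, in the ordered case larger than all of the latter distances.

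Append to the list the decoy rows

$$\frac{\lambda_k'}{\theta\langle z_k,e_k\rangle}z_k,\qquad0\le k\le K.$$

The $k$th decoy has distance $\lambda_k'/\theta$ at $\bar x_k$ and distance zero at every other $\bar x_j$. Give the listed rows the masses $\omega,\omega^2,\dots$ in order, where $\omega>0$ is small. Let $S$ be the sum of their matrices $\mu pp^{\mathrm T}$.

Finally, put $v=x^*-Sx^*$, and add the source row $\epsilon v$ with mass $1/(\epsilon^2\langle v,x^*\rangle)$. Then $A^{\mathrm T}Ax^*=x^*$. As $\omega\to0$, we have $S\to0$ and $\|A\|_F\to1/\epsilon$. Eigenvalue interlacing gives (a) for small $\omega$ and large $N$. Only $p_K$ has a component along $u$, so the noise level is $\lambda_K\le\delta$.

*The iterates.* For small $\omega$, the source row has distance less than $\lambda_k'$ at $\bar x_k$. Thus the distance of $p_k$ at $\bar x_k$ strictly exceeds $\theta$ times that of every other virtual row, and $p_k$ is selected. If we put unit weight on $p_k$ and zero weight elsewhere, we get

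$$x_k=\bar x_k\quad(k\le K),\qquad x_{K+1}=x'-e_K.\tag{15}$$

In the ordered case, the decoy makes the threshold at $\bar x_k$ at least $\lambda_k'$. This strictly excludes every row of larger mass than $p_k$. These finitely many strict inequalities persist near $\bar x_k$. As $\omega\to0$, the contribution of $p_k$ therefore dominates the GGK direction. By induction on $k$, the first $K+1$ GGK steps converge to those in (15).

In both cases we can thus arrange that $\|x_k-x^*\|\ge\|e_k\|/2$ for $k\le K$ and $\|x_{K+1}-x'\|\le2$. Each later step projects onto a hyperplane containing $x'$. So all later iterates stay at distance at least $1$ from $x^*$.

Property (b) now follows from (T4), since either $K=0$ or $\lambda_{K-1}>\delta$. With exact data the same argument covers the first $K$ steps, which gives (c). □

Both constructions below obtain (T1) in the same way. Let $f_k$ be vectors with

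$$\pi_{k+1}:=\langle f_{k+1},f_k-f_{k+1}\rangle>0,$$

and let $\pi_0>0$. Take new orthonormal directions $z_k$ and set $e_k=f_k+\sqrt{\pi_k}\,z_k$. Then (T1) holds, $\langle z_k,e_k\rangle=\sqrt{\pi_k}$, and

$$\begin{aligned}\|\Delta_j\|^2&=\langle f_j-f_{j+1},f_j\rangle+\pi_j,\\ \langle\Delta_j,e_k\rangle&=\langle f_j-f_{j+1},f_k\rangle\qquad(k\ne j,j+1).\end{aligned}\tag{16}$$

### 3.2. Examples with the GGK Weights

The next trajectory rotates slowly through an orthonormal sequence, as in the divergence examples [19] [20]. Each rotation step is split into two parts, and the two families of parts are ranked in opposite orders.

**Theorem 3.** Let $P=\lfloor\eta^{-1/4}\rfloor\ge200$ and $\gamma=7/(P\ln P)$. Then GGK is no better than $(\gamma,\gamma)$.

**Proof.** *Step 1: a spiral.* Put $\kappa=7/P$, and let $G$ be a large integer. Let $u_0,u_1,\dots,y_0,y_1,\dots$ be orthonormal. For $s=iG+l$ with $0\le l<G$, define

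$$q_s=e^{-\kappa s/G}\big(u_i\cos\vartheta_l+u_{i+1}\sin\vartheta_l+y_s/G\big),\qquad\vartheta_l=\frac\pi2\cdot\frac{\max\{l-1,0\}}{G-1}.$$

*Stage* $s$ leads from $q_s$ to $q_{s+1}$, and the stages $iG,\dots,(i+1)G-1$ form *epoch* $i$. Stage $iG$ involves no rotation. We call it the *pause* of its epoch.

Put $v_s=q_s-q_{s+1}$ and $p_s=(\kappa/G)e^{-2\kappa s/G}$. For large $G$,

$$0.98\,p_s\le\langle v_s,q_r\rangle\le1.02\,p_s\qquad(r=s,s+1),\tag{17}$$

because $\|q_s\|^2-\|q_{s+1}\|^2=(2+o(1))p_s$ and $\|v_s\|^2=o(p_s)$.

We also have $\|v_s\|\le3.1e^{-\kappa s/G}/G$. If $r\le s-2G$, then $\langle v_s,q_r\rangle=0$. Otherwise $\|q_r\|\le1.1e^{-\kappa s/G}$. Hence, for all $r$,

$$|\langle v_s,q_r\rangle|\le\tfrac12Pp_s,\qquad\text{and}\quad|\langle v_s,q_r\rangle|\le1.1p_s\ \text{ if }s\text{ is a pause}.\tag{18}$$

The last bound uses (17) and the fact that, in a pause, the component of $v_s$ orthogonal to $y_s,y_{s+1}$ has norm at most $(\kappa/G)e^{-\kappa s/G}$.

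*Step 2: splitting the stages.* Write $v_s=v_s^{\rm I}+v_s^{\rm II}$. For a pause, take equal halves. For any other stage $s$ of epoch $i$, take

$$v_s^{\rm II}=\sum_{r=iG+1}^{s+1}w_r\frac{\langle v_s,q_r\rangle}{\langle y_r,q_r\rangle}y_r,\qquad w_s=w_{s+1}=\tfrac12,\quad w_r=1\ \ (iG<r<s).$$

The inner product $\langle v_s,q_r\rangle$ is then carried entirely by part II when $iG<r<s$. It is shared equally when $r=s,s+1$, and it is carried entirely by part I otherwise.

Let $N_i=NP^i$, where $N$ is a large integer. Traverse stage $s$ of epoch $i$ by alternately subtracting $v_s^{\rm I}/N_i$ and $v_s^{\rm II}/N_i$, each $N_i$ times. This defines points $f_0=q_0,f_1,\dots$. Step $j$ leads from $f_j$ to $f_{j+1}$, and it has a type, a stage $s$ and an epoch $i$. Put $\beta_j=p_s/N_i$. This sequence is nonincreasing.

All points of epoch $i$ lie in the span of $u_i,u_{i+1},y_{iG},\dots,y_{(i+1)G}$. So epochs that are neither equal nor adjacent are orthogonal.

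A point of stage $r$ differs from a point of the segment $[q_r,q_{r+1}]$ by at most $\|v_r^{\rm I}\|/N$. The norms of the parts scale by $e^{-\kappa}$ from one epoch to the next. We can therefore fix $N$ so that this difference changes each inner product with $v_s^{\rm I}$ or $v_s^{\rm II}$ by at most $0.01p_s$.

By (17), $\langle f_j-f_{j+1},f_k\rangle\ge0.48\beta_j$ for $k=j,j+1$. Apply (16) with $\pi_0=\beta_0$. Then

$$\pi_j\ge0.48\beta_j,\qquad\|\Delta_j\|^2\ge0.96\beta_j.$$

For $k\ne j$, (18) gives $|\langle\Delta_j,e_k\rangle|\le0.6P\beta_j$. By the choice of the splitting, the stronger bound $0.6\beta_j$ holds unless $j$ lies outside the pauses and one of the following occurs:

- **(i)** $j$ has type I, and $k$ lies in an adjacent epoch, in a later stage of the same epoch, or in the pause of the same epoch.
- **(ii)** $j$ has type II, and $k$ lies in an earlier stage of the same epoch.

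*Step 3: levels and order.* In epoch $i$, give type I steps the level $P^{-i}$ and type II steps the level $P^{1-i}$. Rank the steps as follows.

- Later epochs outrank earlier ones.
- Within an epoch, type I outranks type II.
- Among the type II steps of an epoch, earlier steps outrank later ones.
- Among the type I steps of an epoch, later steps outrank earlier ones, except that the steps of the pause outrank all the others.

Let $\chi_{jk}=1$ if $j\succ k$, and $\chi_{jk}=P^2\le1/\theta$ otherwise. Put $Q_{jk}=\chi_{jk}\lambda_k/\lambda_j$. Condition (T3) and the order condition both follow from

$$|\langle\Delta_j,e_k\rangle|<Q_{jk}\|\Delta_j\|^2\qquad(j\ne k).$$

By Step 2, it suffices to show that $Q_{jk}\ge1$ for equal or adjacent epochs, and that $Q_{jk}\ge P$ in cases (i) and (ii).

Within one epoch, steps of different types have $Q_{jk}=P$. Steps of the same type have $Q_{jk}\in\{1,P^2\}$. In cases (i) and (ii) the value is $P^2$, because then $k\succ j$.

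If $j$ lies in epoch $i$ and $k$ in an adjacent epoch, then $\chi_{jk}\lambda_k\ge P^{1-i}$. So $Q_{jk}\ge P$ when $j$ has type I, and $Q_{jk}\ge1$ when it has type II.

*Step 4: the remaining conditions.* Let $k$ lie in epoch $i$. Then $\pi_k\ge ce^{-2\kappa i}P^{-i}\ge c\lambda_k^2$, and $\langle e_0,e_k\rangle=0$ if $i\ge2$. This gives (T2). Moreover,

$$\|e_{k+1}\|\ge\|q_{(i+1)G}\|\ge P^{-\gamma(i+1)},\qquad\lambda_k\le P^{1-i},\qquad k+1\ge P^{i-1}.$$

This gives (T4), and Lemma 5 completes the proof. □

### 3.3. Examples with Arbitrary Weights

In this subsection $\alpha=\alpha_w(\eta)$ and $\nu=\alpha+1/2$, so that $\gamma_w=\alpha/\nu$. We build the trajectory from a self-similar Gram kernel.

**Lemma 6.** There is an even, continuous, positive definite function $\varphi$, of class $C^1$ away from $0$, with $\varphi(0)=1$ and $|\varphi(u)|\le Ce^{-|u|/2}$, such that

$$h(u)=\frac{e^{u/2}\big(\alpha\varphi(u)+\varphi'(u)\big)}{2\alpha}$$

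satisfies $|h|\le1/\theta$, and $h(u)+h(-u)=1+O(|u|)$ as $u\to0$.

**Proof.** Put $\Gamma=\sigma/\theta$ and $U=\ln(1+\sigma)$. By (12), $\Gamma\ge1$. Define

$$\psi(u)=2\Gamma\cosh(u/2)-(1+\Gamma)e^{\alpha u}\quad(0\le u\le U),\qquad\psi(u)=0\quad(u>U).$$

With $z=e^{u/(2+\sigma)}$, we have $e^{-\alpha u}\psi(u)=\Gamma(z-1+z^{-1-\sigma})-1$ on $[0,U]$. So (12) gives $\psi\ge0$ and $\psi(U)=\psi'(U)=0$.

Set $\varphi(u)=\Gamma e^{-|u|/2}-\psi(|u|)$. Direct calculation gives

$$h(u)=\begin{cases}(1+\sigma)e^u/\theta,&u\le-U,\\1/\theta,&-U\le u<0,\\(1+\Gamma)e^{\nu u}-(\Gamma+1/\theta)e^u,&0<u\le U,\\-1/\theta,&u\ge U.\end{cases}$$

The third branch decreases from $1-1/\theta$ to $-1/\theta$. This proves the claims about $h$.

It remains to show that $\hat\varphi\ge0$. Two integrations by parts give

$$\hat\varphi(\xi)=\frac{\Gamma}{\xi^2+1/4}-\frac2{\xi^2}\int_0^U\psi''(u)(1-\cos\xi u)\,du.$$

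Put $p=2\alpha<0.37$. Then $U=\ln\frac{1+p}{1-p}$, and $U<0.78$. From $\psi\ge0$ we get $\psi''\ge\Gamma(1-p^2)/2>0$ on $[0,U]$. Since $1-\cos x\le x^2/2$, it suffices to prove

$$\int_0^U\frac{\psi''(u)}{\Gamma}\Big[2(1-\cos\xi u)+\frac{u^2}4\Big]du\le1.\tag{19}$$

The density $\psi''/\Gamma$ has total mass $\alpha(1+\Gamma)/\Gamma\le p$. It is the sum of a nonnegative function and a constant function of mass

$$J=\tfrac12(1-p^2)U\ge(1-p^2)(p+p^3/3)\ge p-\tfrac34p^3.$$

The bracket in (19) is at most $4.16$. Because $\min_x(\sin x)/x=-0.217\ldots>-2/9$, its mean over $[0,U]$ is at most $22/9+U^2/12<2.5$. So the integral is at most

$$2.5J+4.16(p-J)\le2.5p+1.25p^3<0.99.\qquad\square$$

**Theorem 4.** For every $\eta\in(0,1]$:

1. Algorithm 1 with suitable weights is no better than $(\alpha_w(\eta),\gamma_w(\eta))$. Thus the rates in $K$ and in $\delta$ of Theorem 2 are attained up to constant factors.
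2. GGK is no better than $(\alpha_w(1),\gamma_w(1))$.

**Proof.** Let $L=\lceil8/\theta\rceil$, and let $B$ be a large integer. On $(0,\infty)^2$ define

$$H(s,t)=\frac{(st)^{-\alpha}}{2\alpha}\varphi\Big(\ln\frac ts\Big)+\frac B{2\nu}\Big[(st)^{-\nu}+\max(s,t)^{-2\nu}\Big].$$

Each of the three terms is a positive semidefinite kernel. Hence $H(s,t)=\langle v(s),v(t)\rangle$ for some vectors $v(t)$ in a Hilbert space. For $s\ne t$,

$$-\partial_sH(s,t)=(st)^{-\nu}\Big[h\Big(\ln\frac ts\Big)+\frac B{2s}+\mathbf 1_{s>t}\frac Bs\Big(\frac ts\Big)^\nu\Big].\tag{20}$$

We use only indices $k\ge B^2-1$. For $s,t\in[k-1,k+L+1]$,

$$-\frac d{dr}H(s+r,t+r)\Big|_{r=0}=k^{-2\nu}\Big(1+\frac{2B}k+O\Big(\frac1k\Big)\Big),\tag{21}$$

where the implied constant does not depend on $B$. For $s\ne t$ this follows from (20) and Lemma 6. For $s=t$ it follows by differentiating $H(t,t)$.

Put $f_k=L^{-1}\sum_{l=0}^{L-1}v(k+l)$. For large $B$, (21) gives

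$$\|f_k\|^2-\|f_{k+1}\|^2\ge k^{-2\nu}.$$

Since $f_k-f_{k+1}=(v(k)-v(k+L))/L$, (20) gives

$$\|f_k-f_{k+1}\|^2\le\frac2L\Big(\frac1\theta+1\Big)k^{-2\nu}\le\frac12k^{-2\nu}.$$

Therefore $\pi_{k+1}=\langle f_{k+1},f_k-f_{k+1}\rangle\ge k^{-2\nu}/4$.

For $k\ge B^2$, set $e_k=f_k+\sqrt{\pi_k}\,z_k$ and $\lambda_k=\|\Delta_k\|$. By (16) and (21),

$$\lambda_k^2=\langle f_{k-1},f_k\rangle-\langle f_k,f_{k+1}\rangle=k^{-2\nu}\big(1+2B/k+O(1/k)\big).$$

So, for large $B$,

$$k^{-\nu}(1+0.9B/k)\le\lambda_k\le2k^{-\nu}.\tag{22}$$

If $j\ne k-1,k$, then $\langle\Delta_j,e_k\rangle$ is an average of (20) over $s\in[j,j+L]$ and $t\in\{k,\dots,k+L-1\}$. Hence

$$\begin{aligned}|\langle\Delta_j,e_k\rangle|&\le(jk)^{-\nu}\Big(\frac1\theta+\frac B{2j}+\mathbf 1_{j>k-L}\frac Bj\Big)\\&<(jk)^{-\nu}\Big(\frac1\theta+\frac{0.9B}j+\frac{0.9B}k\Big)\le\frac{\lambda_j\lambda_k}\theta.\end{aligned}$$

The strict inequality holds because $j>k-L$ implies $j>2k/3$ when $B$ is large. For $j=k-1$ the inner product vanishes. This proves (T3).

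The decay of $\varphi$ gives $|\langle e_{B^2},e_k\rangle|\le Ck^{-\nu}$. With (22) and the bound on $\pi_k$, this gives (T2). Also

$$\|e_k\|^2\ge\sum_{j\ge k}\lambda_j^2\ge ck^{-2\alpha},$$

which gives (T4) with $\gamma=\alpha/\nu$. Renumber from zero and apply Lemma 5 to obtain part 1.

The trajectory built for $\theta=1$ satisfies $|\langle g_j,e_k\rangle|<\lambda_k$ for all $j\ne k$. It is therefore an ordered trajectory for every $\theta\le1$. Lemma 5 gives part 2. □

Theorems 1, 3 and 4 together prove (4). In the range $\eta>200^{-4}$ not covered by Theorem 3, the quantity $\eta^{1/4}/\ln(e/\eta)$ is bounded below, so part 2 of Theorem 4 suffices.

**Corollary 1.** Fix $\theta\in(0,1]$. Consider the weak greedy algorithm with weakness parameter $\theta$, over all dictionaries of unit vectors in a Hilbert space, all targets in their closed symmetric convex hull, and all admissible selections. Its worst-case error after $k\ge1$ steps lies between two positive constant multiples of $k^{-\alpha_w(\theta^2)}$.

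**Proof.** The proof of Theorem 2 applies with $\delta=0$ and with $M_k$ the supremum over the dictionary. It uses the target only through $\|x^*\|\le1$ and (5), and both extend to the closed hull.

For the lower bound, take the trajectory of Theorem 4, with vectors and levels scaled together so that $\|e_0\|=1$. Its $g_k$ are unit vectors. Add the two atoms $\epsilon e_0\pm\sqrt{1-\epsilon^2}\,z$, where $z$ is a new unit direction and $\epsilon>0$ is small. By (T2) and (T3), selecting $g_k$ at step $k$ is admissible. The target $\epsilon e_0$ lies in the convex hull, and its errors are $\epsilon e_k$. □

For $\theta=1$ this exponent is the one found in [15] [16].

## 4. Conclusion

With a discrepancy stopping rule and the noise model (2), GGK has error bounds that do not depend on the size or conditioning of the system. Under an $\ell_1$ source condition, its best uniform exponent has order $\eta^{1/4}/\ln(e/\eta)$. With arbitrary weights the exponent is exactly $\gamma_w(\eta)$, which has order $\eta^{1/2}$. Neither reaches the attainable value $1/2$, and both tend to zero as the threshold is lowered.

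For GGK itself, the exact exponent is determined here only at $\eta=1$. For the value $\eta=0.3$ used in [1], Theorems 2 and 4 place it between $0.182$ and $0.268$. Its exact value for $\eta<1$ remains open.
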